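\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}_{\mu\lambda}^{(\sigma)}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\btau}{\bar{\tau}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\prox}{Prox}

\begin{document}

\title{The Proximal Operator of the Piece-wise Exponential Function
from a Single Taylor Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the formula for the proximal operator of
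the piece-wise exponential function $1-e^{-|x|/\sigma}$, $\sigma>0$. The
formula is due to Liu, Zhou, and Lin [arXiv:2306.13425], who corrected an
earlier one of Malek-Mohammadi et al. Their proof classifies the stationary
points of the objective in several regimes and then compares objective values.
We instead expand the objective about one stationary point. The Taylor
remainder is a square times an increasing function, and its sign gives the
threshold, the whole set of minimizers, and the branch of the Lambert W
function. The convex and nonconvex regimes are treated together. As
by-products, we sharpen the lower bound on the threshold and apply the
argument to other penalties.
\end{abstract}

\section{Introduction}\label{Introduction}

Proximal operators go back to Moreau \cite{Moreau65}, and they became an
algorithmic tool through the work of Martinet \cite{Martinet70} and
Rockafellar \cite{Rockafellar76}. Methods such as the iterative shrinkage and
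thresholding algorithm evaluate one at every step \cite{Beck2017}. In sparse
optimization the penalty is often a nonconvex surrogate of the $\ell_0$-norm,
so each step asks for a global minimizer of a nonconvex problem.

The surrogate studied here is the piece-wise exponential (PiE) function
\[
f_{\sigma}(x)=1-e^{-\frac{|x|}{\sigma}},\quad x\in\bR,
\]
with shape parameter $\sigma>0$. Its uses include feature selection
\cite{Bradley1998}, image reconstruction \cite{Trzasko2009}, and compressed
sensing \cite{Malek2016}.

Malek-Mohammadi et al. \cite{Malek2016} expressed its proximal operator through
the Lambert W function. Liu, Zhou, and Lin \cite{Liu2023} showed that this
expression can fail in the convex regime, and they determined the operator for
all parameters \cite[Theorems 2.9, 2.10, 2.14, and 2.17]{Liu2023}. Their plan
is the one used by Prater-Bennette, Shen, and Tripp \cite{Prater2022} for the
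log-sum penalty: split the parameters into regimes, find where the objective
rises and falls in each, and locate the input at which two local minima tie.
Earlier, Lu et al. \cite[Proposition 3]{Lu2015} treated concave penalties with
convex derivative, PiE among them, by counting the intersections of a line with
the graph of the derivative. Their result gives a threshold defined by an
infimum, below which zero is one of the minimizers.

The purpose of this paper is to prove all four theorems of \cite{Liu2023}
without classifying stationary points. The tool is classical: if a function has
an increasing second derivative, then its first-order Taylor remainder, divided
by the square of the increment, is increasing. Such quotients are used for
sharp quadratic majorization by de Leeuw and Lange \cite{deLeeuw2009}, and
their monotonicity is used for sharp Taylor enclosures by Streeter and Dillon
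\cite{Streeter2023}. Our contribution is to observe that this monotonicity,
applied both to the variable and to the center of the expansion, determines the
proximal operator completely.

Section \ref{SecProx} contains the proof. The threshold formula is established
in Subsection \ref{SubMain} (see Theorem \ref{Main}), and the other expressions
in \cite{Liu2023} are deduced in Subsection \ref{SubFurther}. Section
\ref{SecOther} applies the argument to other penalties, and Section
\ref{SecConclusion} concludes.

\section{Proximal operator of PiE}\label{SecProx}

Fix $\mu,\lambda,\sigma>0$ and write $\kappa:=\frac{\mu\lambda}{\sigma^2}$. We
keep the notation of \cite{Liu2023}. For $x_0\in\bR$, let
\begin{align*}
\prox^{(\sigma)}_{\mu\lambda}(x_0)
&:=\arg\min_{x\in\bR}\Big\{\lambda f_\sigma(x)+\frac{1}{2\mu}(x-x_0)^2\Big\},\\
\hL(x,x_0)&:=\lambda(1-e^{-\frac{x}{\sigma}})+\frac{1}{2\mu}(x-|x_0|)^2,\\
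\cT(x_0)&:=\arg\min_{x\ge0}\hL(x,x_0).
\end{align*}
The function $f_\sigma$ is even, and $(x-x_0)^2\ge(|x|-|x_0|)^2$ with equality
exactly when $xx_0\ge0$. Hence
\[
\prox^{(\sigma)}_{\mu\lambda}(x_0)=\sign(x_0)\,\cT(x_0),
\]
both sides being $\{0\}$ when $x_0=0$. It remains to find $\cT$.

The principal branch $W_0$ of the Lambert W function \cite{Corless1996} is the
inverse of the increasing bijection $w\mapsto we^w$ from $[-1,+\infty)$ onto
$[-\frac1e,+\infty)$. Only this definition will be used. The number
\begin{equation}\label{x1}
x_1:=\sigma W_0\big(-\kappa e^{-\frac{|x_0|}{\sigma}}\big)+|x_0|
\end{equation}
is thus defined exactly when $|x_0|\ge\sigma(1+\ln\kappa)$.

For $\kappa>1$, the threshold in \cite{Liu2023} is described through the
derivative of $H(z):=\frac z2+\mu\lambda\frac{1-e^{-z/\sigma}}{z}$, namely
\begin{equation}\label{Hprime}
H'(z)=\frac12+\mu\lambda\,
\frac{(\frac{z}{\sigma}+1)e^{-\frac{z}{\sigma}}-1}{z^2},\quad z>0.
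\end{equation}
For a general penalty, the infimum of the corresponding function $H$ is the
threshold level of Zhang and Zhang \cite{ZhangZhang2012}.

\subsection{One expression for all parameters}\label{SubMain}

For $x,z\ge0$, define
\begin{align*}
\varphi(z)&:=z+\frac{\mu\lambda}{\sigma}e^{-\frac{z}{\sigma}},\\
K(x,z)&:=\frac12-\kappa\int_0^1 t\,e^{-\frac{(1-t)x+tz}{\sigma}}\,dt.
\end{align*}
For $0<t<1$, the integrand is strictly decreasing in $x$ and in $z$. So the
continuous function $K$ is \emph{strictly increasing in each variable}. One
lemma is needed.

\begin{lemma}\label{Key}
The function $K$ has the following properties.
\begin{itemize}
\item[(i)] If $z\ge0$ and $\varphi(z)=|x_0|$, then for every $x\ge0$,
\begin{equation}\label{Identity}
\hL(x,x_0)-\hL(z,x_0)=\frac{(x-z)^2}{\mu}\,K(x,z).
\end{equation}
\item[(ii)] There is a least $x^*\ge0$ with $K(0,x^*)\ge0$. If $\kappa\le1$,
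then $x^*=0$. If $\kappa>1$, then $K(0,x^*)=0$,
$x^*\in(0,\sqrt{2\mu\lambda})$, and $x^*$ is the only positive root of $H'$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The derivatives in $x$ are given by $\mu\hL'(x,x_0)=\varphi(x)-|x_0|$ and
$\mu\hL''(x,x_0)=1-\kappa e^{-x/\sigma}$. The first vanishes at $z$, so
Taylor's formula with integral remainder writes the left side of
\eqref{Identity} as
\[
(x-z)^2\int_0^1 t\,\hL''\big((1-t)x+tz,x_0\big)\,dt,
\]
which is the right side.

(ii) We have $K(0,0)=\frac{1-\kappa}{2}$. For $z>0$, integration by parts gives
$K(0,z)=H'(z)$, which exceeds $\frac12-\frac{\mu\lambda}{z^2}$ by
\eqref{Hprime}. Thus $K(0,\sqrt{2\mu\lambda})>0$. The claims follow because
$K(0,\cdot)$ is continuous and strictly increasing.
\end{proof}

\begin{theorem}\label{Main}
Let $\mu,\lambda,\sigma>0$, let $x^*$ be as in Lemma \ref{Key} (ii), and put
\[
\btau=\btau_{\mu\lambda,\sigma}:=\varphi(x^*)
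=x^*+\frac{\mu\lambda}{\sigma}e^{-\frac{x^*}{\sigma}}.
\]
Then $x_1$ in \eqref{x1} is defined whenever $|x_0|\ge\btau$, it equals $x^*$
when $|x_0|=\btau$, and for every $x_0\in\bR$,
\begin{equation}\label{Formula}
\cT(x_0)=\begin{cases}
\{0\}, & |x_0|<\btau,\\
\{0,x_1\}, & |x_0|=\btau,\\
\{x_1\}, & |x_0|>\btau.
\end{cases}
\end{equation}
In particular, if $\kappa\le1$, then $\btau=\frac{\mu\lambda}{\sigma}$ and the
middle set is $\{0\}$.
\end{theorem}

\begin{proof}
{\bf Case 1: $|x_0|\ge\btau$.} We choose $z$ with $\varphi(z)=|x_0|$. If
$|x_0|=\btau$, take $z=x^*$. If $|x_0|>\btau$, the intermediate value theorem
supplies such a $z>x^*$, since $\varphi$ tends to $+\infty$. By monotonicity,
\begin{equation}\label{Sign}
K(x,z)\ge K(0,x^*)\ge0\quad\mbox{for every }x\ge0,
\end{equation}
and the first inequality is strict unless $(x,z)=(0,x^*)$.

Insert \eqref{Sign} into \eqref{Identity}. If $|x_0|>\btau$, then $z$ is the
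only minimizer. If $|x_0|=\btau$, then $z=x^*$ is a minimizer and the only
other possible one is $0$. The point $0$ is indeed a minimizer, because
$(x^*)^2K(0,x^*)=0$ by Lemma \ref{Key} (ii).

To identify $z$, put $w:=\frac{z-|x_0|}{\sigma}=-\kappa e^{-z/\sigma}$. Then
\[
we^w=-\kappa e^{-\frac{|x_0|}{\sigma}}\quad\mbox{and}\quad 1+w=2K(z,z)\ge0,
\]
the last inequality by \eqref{Sign}. Hence $w=W_0(-\kappa e^{-|x_0|/\sigma})$,
that is, $z=x_1$.

{\bf Case 2: $|x_0|<\btau$.} By Case 1, $0$ minimizes $\hL(\cdot,\btau)$ on
$[0,+\infty)$. So for every $x>0$,
\begin{multline*}
\hL(x,x_0)-\hL(0,x_0)\\
=\hL(x,\btau)-\hL(0,\btau)+\frac{(\btau-|x_0|)\,x}{\mu}>0,
\end{multline*}
and $\cT(x_0)=\{0\}$.
\end{proof}

\begin{remark}
Theorem \ref{Main} is \cite[Theorem 2.9]{Liu2023} when $\kappa\le1$ and
\cite[Theorem 2.14]{Liu2023} when $\kappa>1$, with the same $x^*$ and $\btau$.
The route taken there passes through seven lemmas (2.4--2.8, 2.12, and 2.13),
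the three-case Theorem 2.10, a proof that $H$ is convex, and a comparison of
the two real branches of W quoted from \cite{Malek2016}. Here \eqref{Identity}
compares $z$ with every feasible point at once. There is therefore no need to
prove beforehand that a minimizer exists, to count stationary points, or to
introduce the second branch. Case 2 is the usual argument for the monotonicity
of a proximal operator (see \cite[Theorem 2]{Lu2015} and \cite{Prater2022}),
written out at the point $0$.
\end{remark}

\subsection{Further discussion on the threshold}\label{SubFurther}

The other two theorems of \cite{Liu2023} avoid computing $x^*$, at the price of
comparing two objective values on an explicit interval of inputs. They are the
two choices of $\beta$ below.

\begin{theorem}[{\cite[Theorems 2.10 and 2.17]{Liu2023}}]\label{Window}
Let $\kappa>1$ and $\alpha:=\sigma(1+\ln\kappa)$. Let $\beta$ be either
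$\frac{\mu\lambda}{\sigma}$ or
$\min\{\frac{\mu\lambda}{\sigma},\sqrt{2\mu\lambda}\}$. Then
$\alpha\le\btau\le\beta$, and for every $x_0\in\bR$,
\[
\cT(x_0)=\begin{cases}
\{0\}, & |x_0|<\alpha,\\
\arg\min\limits_{x\in\{0,x_1\}}\hL(x,x_0), & \alpha\le|x_0|\le\beta,\\
\{x_1\}, & |x_0|>\beta.
\end{cases}
\]
\end{theorem}

\begin{proof}
By Theorem \ref{Main}, $x_1$ is defined at $x_0=\btau$, so $\alpha\le\btau$.
Since $0$ minimizes $\hL(\cdot,\btau)$ on $[0,+\infty)$,
\begin{gather*}
0\le\mu\hL'(0,\btau)=\frac{\mu\lambda}{\sigma}-\btau,\\
\frac{\btau^2}{2\mu}=\hL(0,\btau)\le\hL(\btau,\btau)<\lambda.
\end{gather*}
Thus $\btau\le\beta$, and \eqref{Formula} gives the first and third lines. If
$|x_0|\ge\alpha$, then $x_1$ is defined, and it is feasible because
$x_1\ge|x_0|-\sigma\ge\sigma\ln\kappa>0$. By \eqref{Formula}, $\cT(x_0)$ is a
nonempty subset of $\{0,x_1\}$, which gives the second line.
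\end{proof}

This completes the proof of the four theorems. It was also observed numerically
in \cite{Liu2023} that the threshold increases to $\sqrt{2\mu\lambda}$ as
$\sigma$ decreases to $0$. The next result proves this with a rate.

\begin{corollary}\label{Rate}
If $\kappa>1$, then
\begin{equation}\label{Bounds}
\sigma(1+\ln\kappa)<\sqrt{2\mu\lambda-\sigma^2}
\le\btau_{\mu\lambda,\sigma}<\sqrt{2\mu\lambda}.
\end{equation}
Moreover, $\btau_{\mu\lambda,\sigma}$ is strictly decreasing in
$\sigma\in(0,\sqrt{\mu\lambda})$.
\end{corollary}

\begin{proof}
The first inequality is $(1+s)^2<2e^s-1$ with $s=\ln\kappa>0$, and the last was
shown in the preceding proof. With
$d:=\btau-x^*=\frac{\mu\lambda}{\sigma}e^{-x^*/\sigma}$, the equality
$\hL(0,\btau)=\hL(x^*,\btau)$ reads
\[
\btau^2=2\mu\lambda-2\sigma d+d^2=2\mu\lambda-\sigma^2+(\sigma-d)^2,
\]
which gives the middle inequality.

Now let $0<\sigma'<\sigma$. Replacing $\sigma$ by $\sigma'$ strictly increases
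$\hL(x,x_0)$ for $x>0$ and leaves $\hL(0,x_0)$ unchanged. Hence
$\mathcal{T}_{\mu\lambda}^{(\sigma')}(\btau_{\mu\lambda,\sigma})=\{0\}$. Since
$\mu\lambda/(\sigma')^2>1$, Case 1 in the proof of Theorem \ref{Main} gives a
positive element of $\mathcal{T}_{\mu\lambda}^{(\sigma')}(x_0)$ whenever
$|x_0|\ge\btau_{\mu\lambda,\sigma'}$. Therefore
$\btau_{\mu\lambda,\sigma}<\btau_{\mu\lambda,\sigma'}$.
\end{proof}

\section{An application to other penalties}\label{SecOther}

The exponential form of the penalty was needed only for the explicit formulas.
The same proof yields the following variant of \cite[Proposition 3]{Lu2015},
in which the whole set of minimizers is found.

\begin{theorem}\label{General}
Let $g\in C^2[0,+\infty)$ be nondecreasing, with $g''$ strictly increasing. Put
$\varphi_g(z):=z+g'(z)$ and
\[
K_g(x,z):=\frac12+\int_0^1t\,g''\big((1-t)x+tz\big)\,dt.
\]
Then there is a least $x^*\ge0$ with $K_g(0,x^*)\ge0$. The set of minimizers of
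$g(x)+\frac12(x-|x_0|)^2$ over $x\ge0$ is the right side of \eqref{Formula},
where now $\btau:=\varphi_g(x^*)$ and, for $|x_0|\ge\btau$, $x_1$ is the unique
solution of $\varphi_g(z)=|x_0|$ in $[x^*,+\infty)$.
\end{theorem}

\begin{proof}
The function $K_g$ is continuous and strictly increasing in each variable. As
$g'\ge0$, the limit of $g''$ at $+\infty$ cannot be negative, so $K_g(0,z)>0$
for large $z$ by monotone convergence. Thus $x^*$ exists and
$(x^*)^2K_g(0,x^*)=0$. The solution $x_1$ exists and is unique because
$\varphi_g(z)\ge z$ and $\varphi_g'(z)=2K_g(z,z)>0$ for $z>x^*$. Taylor's
formula gives \eqref{Identity} for the new objective, with $K_g$ in place of
$K$ and $\mu=1$. Both cases in the proof of Theorem \ref{Main} now apply, with
the identification of $z$ through $W_0$ omitted.
\end{proof}

\begin{example}
For the transformed $\ell_1$ penalty $g(x)=\lambda\frac{(a+1)x}{a+x}$ with
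$a>0$, integration by parts gives
\[
K_g(0,z)=\frac12+\frac{zg'(z)-g(z)}{z^2}
=\frac12-\frac{\lambda(a+1)}{(a+z)^2}.
\]
Hence $x^*=\max\{0,\sqrt{2\lambda(a+1)}-a\}$. The threshold $\varphi_g(x^*)$ is
$\frac{\lambda(a+1)}{a}$ if $\lambda\le\frac{a^2}{2(a+1)}$, and
$\sqrt{2\lambda(a+1)}-\frac a2$ otherwise. These are the thresholds found by
Zhang and Xin \cite{ZhangXin2017}.
\end{example}

\section{Conclusion}\label{SecConclusion}

We have obtained the characterization of the proximal operator of PiE given in
\cite{Liu2023}, for all parameters and including the tie at the threshold, from
the identity \eqref{Identity} and the monotonicity of $K$. The argument also
gives the bounds \eqref{Bounds}, and it carries over to any nondecreasing $C^2$
penalty whose second derivative is strictly increasing.

\begin{thebibliography}{99}

\bibitem{Moreau65}
J.-J. Moreau, ``Proximit\'e et dualit\'e dans un espace hilbertien,''
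\emph{Bull. Soc. Math. France}, vol.~93, pp.~273--299, 1965.

\bibitem{Martinet70}
B. Martinet, ``R\'egularisation d'in\'equations variationnelles par
approximations successives,'' \emph{Rev. Fran\c{c}aise Informat. Recherche
Op\'erationnelle}, vol.~4, pp.~154--158, 1970.

\bibitem{Rockafellar76}
R. T. Rockafellar, ``Monotone operators and the proximal point algorithm,''
\emph{SIAM J. Control Optim.}, vol.~14, no.~5, pp.~877--898, 1976.

\bibitem{Beck2017}
A. Beck, \emph{First-Order Methods in Optimization}. Philadelphia: SIAM, 2017.

\bibitem{Bradley1998}
P. S. Bradley and O. L. Mangasarian, ``Feature selection via concave
minimization and support vector machines,'' in \emph{Proc. ICML}, 1998,
pp.~82--90.

\bibitem{Trzasko2009}
J. Trzasko and A. Manduca, ``Highly undersampled magnetic resonance image
reconstruction via homotopic $\ell_0$-minimization,'' \emph{IEEE Trans. Med.
Imag.}, vol.~28, no.~1, pp.~106--121, 2009.

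\bibitem{Malek2016}
M. Malek-Mohammadi, A. Koochakzadeh, M. Babaie-Zadeh, M. Jansson, and
C. R. Rojas, ``Successive concave sparsity approximation for compressed
sensing,'' \emph{IEEE Trans. Signal Process.}, vol.~64, no.~21,
pp.~5657--5671, 2016.

\bibitem{Liu2023}
Y. Liu, Y. Zhou, and R. Lin, ``The proximal operator of the piece-wise
exponential function and its application in compressed sensing,''
arXiv:2306.13425, 2023.

\bibitem{Prater2022}
A. Prater-Bennette, L. Shen, and E. E. Tripp, ``The proximity operator of the
log-sum penalty,'' \emph{J. Sci. Comput.}, vol.~93, 2022; arXiv:2103.02681.

\bibitem{Lu2015}
C. Lu, C. Zhu, C. Xu, S. Yan, and Z. Lin, ``Generalized singular value
thresholding,'' in \emph{Proc. AAAI}, 2015; arXiv:1412.2231.

\bibitem{deLeeuw2009}
J. de Leeuw and K. Lange, ``Sharp quadratic majorization in one dimension,''
\emph{Comput. Statist. Data Anal.}, vol.~53, no.~7, pp.~2471--2484, 2009.

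\bibitem{Streeter2023}
M. Streeter and J. V. Dillon, ``Sharp Taylor polynomial enclosures in one
dimension,'' arXiv:2308.00679, 2023.

\bibitem{Corless1996}
R. M. Corless, G. H. Gonnet, D. E. G. Hare, D. J. Jeffrey, and D. E. Knuth,
``On the Lambert W function,'' \emph{Adv. Comput. Math.}, vol.~5,
pp.~329--359, 1996.

\bibitem{ZhangZhang2012}
C.-H. Zhang and T. Zhang, ``A general theory of concave regularization for
high-dimensional sparse estimation problems,'' \emph{Statist. Sci.}, vol.~27,
no.~4, pp.~576--593, 2012.

\bibitem{ZhangXin2017}
S. Zhang and J. Xin, ``Minimization of transformed $L_1$ penalty: Closed form
representation and iterative thresholding algorithms,'' \emph{Commun. Math.
Sci.}, vol.~15, no.~2, pp.~511--537, 2017.

\end{thebibliography}

\end{document}
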